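\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A short proof of martingale transport duality]
{A Short Proof of the Martingale Transport\\ Duality in the Skorokhod Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the Dolinsky--Soner duality between pathwise
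super-replication and martingale optimal transport for multi dimensional
c\`adl\`ag prices. The hedge is a supergradient of a concave value function,
evaluated along a step path whose jump dates are known one step in advance.
The argument uses no probabilistic super-hedging theorem, no grid and no
approximate martingale measures. The same hedge also yields the duality with
several marginals, under an $L\log L$ moment condition.
\end{abstract}

\maketitle

\section{Introduction}

In a model independent market, a hedge has to work on every price path.
Consider $d$ stocks whose price $\Sb$ may be any positive c\`adl\`ag path that
starts at $\one=(1,\ldots,1)$ and is continuous at the maturity $T$. As in
Hobson \cite{H}, every vanilla option $g(\Sb_T)$ can be bought at time zero for
the price $\int g\,d\mu$. Let $V(G)$ be the infimum of the prices of those $g$
for which some admissible stock position $\gamma$ satisfies
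$$
g(\Sb_T)+\int_0^T\gamma_t\,d\Sb_t\ge G(\Sb)\qquad\mbox{on every path.}
$$
The main theorem of Dolinsky and Soner \cite[Theorem 2.9]{DS} states that
$$
V(G)=\sup_{\Q\in\M_\mu}\E_\Q[G],
$$
where $\M_\mu$ consists of the martingale measures with terminal law $\mu$.
The exotic option $G$ is uniformly continuous in the Skorokhod metric and grows
at most linearly in $\Sb_T$. We give a new proof of this theorem, with no
additional hypothesis.

The proof in \cite{DS} rounds prices and dates to grids that become finer at
each step. On the resulting countable market, portfolios are constrained in
order to control the rounding errors, and the duality of F\"ollmer and Kramkov
\cite{FK} is applied. This produces measures that are only approximately
martingales. They are corrected by a Doob decomposition and then by a continuity
theorem for general c\`adl\`ag martingales.

Our approach is to write the hedge down. Given the past of a step path and the
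date of its next move, the best expected payoff over finitely supported
martingale continuations is a concave function of their mean. Its supergradients
super-replicate on every step path, by a telescoping sum. For a general path, we
sample the price at stopping times $\tau_k$ and place the value $\Sb_{\tau_k}$
at a nearby date that is computed from $\tau_{k-1}$. The supergradient needed on
$(\tau_{k-1},\tau_k]$ is then known at time $\tau_{k-1}$. Prices are not
rounded, so the gains on the true path and on the step path are {\em equal}.
Hence neither the number of trades nor their size has to be estimated, and the
continuity of the payoff is used for one final comparison. The static position
comes from the min-max theorem and Doob's inequality.

Several ingredients are taken from earlier work. The sampling times and the idea
of shifting dates by one step are those of \cite{DS0,DS}. The correction of a
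terminal law by a conditional expectation is the idea of
\cite[Theorem 4.1]{DS}. We need it only for martingales with finitely many paths,
where it is elementary. Hedging with supergradients of a value function over
finitely supported martingales is Burkholder's method \cite{Bu}, in the form
given in discrete time by Beiglb\"ock and Nutz \cite{BN}. On the Skorokhod space,
the closest work is that of Bouchard and Tan \cite{BT}. They hedge with
supergradients of a concave value function, and they point out that the integrand
obtained along stopping times need not be adapted. They pass to a limit of
stochastic integrals and obtain a quasi-sure hedge. Our observation is that the
shift of dates removes this obstruction, and gives a hedge on every path with
finitely many trades. Treating the marginal by a Lagrange multiplier is standard;
see \cite{BHP,GHT,GTT,HO}.

Other approaches to pathwise duality work under different hypotheses. Guo, Tan
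and Touzi \cite{GTT} combine a discretization of the path space with Jakubowski's
$S$-topology, and require a semicontinuity of the payoff related to that topology.
Cheridito, Kiiski, Pr\"omel and Soner \cite{CKPS} also use the $S$-topology,
together with a higher moment and a larger class of integrals. For continuous
paths, Hou and Ob\l\'oj \cite{HO} rely on discretization and on \cite{FK}.

Section \ref{s.prelim} contains the setting and the statement. The proof occupies
Sections \ref{s.proof} and \ref{s.marginal}. Section \ref{s.extend}, which is not
needed for the main theorem, proves the multi-marginal extension
\cite[Theorem 5.2]{DS} under a weaker moment condition.
\vspace{6pt}

\noindent{\bf Notation.}
\begin{itemize}
\item $\R_+:=(0,\infty)$, and $\chi_A$ is the indicator of a set $A$.
\item $|x|$ is the Euclidean norm of $x=(x^{(1)},\ldots,x^{(d)})$, and
$\|\omega\|:=\sup_{t\le T}|\omega_t|$.
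\item $\rho$ is the Skorokhod metric,
$$
\rho(\omega,\tilde\omega):=\inf_\lambda\ \sup_{t\le T}
\big(|\omega_t-\tilde\omega_{\lambda(t)}|+|\lambda(t)-t|\big),
$$
where $\lambda$ runs over the increasing bijections of $[0,T]$. Note that
$|\omega_T-\tilde\omega_T|\le\rho(\omega,\tilde\omega)\le\|\omega-\tilde\omega\|$.
\end{itemize}

\section{Preliminaries and main result}\label{s.prelim}

\subsection{Martingale measures}
Let $\D$ be the set of c\`adl\`ag paths $\omega:[0,T]\to\R_+^d$ with
$\omega_0=\one$ that are continuous at $T$. Let $\Sb$ be the canonical process and
$\cF_t:=\sigma(\Sb_r:r\le t)$. A {\em martingale measure} is a probability measure
on $(\D,\cF_T)$ under which $\Sb$ is a martingale. We fix a probability measure
$\mu$ on $\R_+^d$ with
\begin{equation}\label{e.mean}
\int x\,d\mu(x)=\one,
\end{equation}
and write $\M_\mu$ for the set of martingale measures under which $\Sb_T$ has
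law $\mu$.

\subsection{Admissible portfolios}
A {\em strategy} is a map $\gamma:[0,T]\times\D\to\R^d$ that is left continuous and
of bounded variation in $t$, and such that $\gamma_t$ depends only on the path up to
time $t$. Its {\em gain} is defined on each path by
$$
\int_0^t\gamma\,d\Sb:=\gamma_t\cdot\Sb_t-\gamma_0\cdot\Sb_0
-\int_{[0,t)}\Sb_r\cdot d\gamma_r .
$$

\begin{dfn}\label{d.admissible}
A strategy is {\em admissible} if its gain is a super-martingale under every
$\Q\in\M_\mu$. The {\em super-replication cost} $V(G)$ of $G:\D\to\R$ is the infimum
of $\int g\,d\mu$ over all $g\in\mathbb L^1(\mu)$ such that, for some admissible
$\gamma$,
$$
g(\Sb_T)+\int_0^T\gamma\,d\Sb\ge G(\Sb)\qquad\mbox{on }\D .
$$
\end{dfn}

We call a strategy {\em simple} if it is adapted and if, on each path, it is a finite
sum $\sum_k\xi_k\chi_{(\tau_{k-1},\tau_k]}$. Its gain is then
$\sum_k\xi_k\cdot(\Sb_{\tau_k\wedge t}-\Sb_{\tau_{k-1}\wedge t})$. A simple strategy is
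predictable and locally bounded, so its gain is a local martingale under any
martingale measure (in the augmented filtration). By Fatou's lemma, {\em this gain is
a super-martingale whenever it is bounded from below by a martingale}.

\subsection{The duality}

\begin{asm}\label{a.G}
The function $G:\D\to\R$ is uniformly continuous for $\rho$, and
$|G(\Sb)|\le C(1+|\Sb_T|)$ for some constant $C>0$.
\end{asm}

In \cite{DS} the payoff is defined on all $\R^d$ valued paths. Only its restriction to
$\D$ is used here.

\begin{thm}[Dolinsky and Soner]\label{t.main}
If $\mu$ satisfies \eqref{e.mean} and $G$ satisfies Assumption \ref{a.G}, then
$$
V(G)=P(G):=\sup_{\Q\in\M_\mu}\E_\Q[G].
$$
\end{thm}

\begin{proof}
Integrating the inequality of Definition \ref{d.admissible} against $\Q\in\M_\mu$ gives
$\int g\,d\mu\ge\E_\Q[G]$. Hence $V(G)\ge P(G)$. The inequality
\begin{equation}\label{e.goal}
V(G)\le P(G)
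\end{equation}
is proved in the next two sections.
\end{proof}

Besides Doob's maximal inequality, we use two classical results.

\smallskip\noindent
{\em Min-max theorem} \cite{F}. Let $\cZ$ be a compact convex subset of a Hausdorff
topological vector space and $\cM$ a convex set. If $\Phi:\cZ\times\cM\to\R$ is affine
in each variable and continuous in the first, then
$\min_\cZ\sup_\cM\Phi=\sup_\cM\min_\cZ\Phi$.

\smallskip\noindent
{\em Kantorovich--Rubinstein formula} \cite[Section 11.8]{Du}. For probability measures
$\nu,\mu$ on $\R^d$ with finite first moments, let $W(\nu,\mu)$ be the minimum of
$\int|x-y|\,d\pi$ over all couplings $\pi$ of $\nu$ and $\mu$. Then $W(\nu,\mu)$ is the
supremum of $\int g\,d(\nu-\mu)$ over all $1$-Lipschitz functions $g$.

\section{Proof of \eqref{e.goal}}\label{s.proof}

\subsection{Step paths and stopping times}\label{ss.times}
A {\em history} of length $k\ge1$ is a vector
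$$
h=(s_1,\ldots,s_k;\,x_1,\ldots,x_{k-1}),\qquad 0<s_1<\cdots<s_k<T,\quad x_j\in\R_+^d .
$$
We always set $s_0:=0$ and $x_0:=\one$. A path {\em follows} $h$ if it equals $x_j$ on
$[s_j,s_{j+1})$ for $j=0,\ldots,k-1$. Thus $h$ specifies the date $s_k$ of the next move,
but not its outcome. For $j\le k$, we write
$h_j:=(s_1,\ldots,s_j;x_1,\ldots,x_{j-1})$. For $y\in\R_+^d$, let $\omega^{h,y}\in\D$ be
the path that follows $h$ and equals $y$ on $[s_k,T]$. These are the {\em step paths}.
Consecutive values are allowed to coincide.

We now attach a step path to each $\Sb\in\D$. Fix $\delta\in(0,T)$, and set $\tau_0:=0$,
$$
\tau_{k+1}:=T\wedge(\tau_k+\delta)\wedge
\inf\{t>\tau_k:|\Sb_t-\Sb_{\tau_k}|>\delta\},\qquad
M:=\min\{k:\tau_k=T\}.
$$
By right continuity, the $\tau_k$ increase strictly until they reach $T$. Moreover
$M<\infty$. Otherwise $|\Sb_{\tau_{k+1}}-\Sb_{\tau_k}|\ge\delta$ for all large $k$, and
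$\Sb$ would have no left limit at $\lim_k\tau_k$. For $k=1,\ldots,M$ define
\begin{equation}\label{e.shift}
x_k:=\Sb_{\tau_k},\qquad s_k:=\delta+(1-\delta/T)\,\tau_{k-1}.
\end{equation}
Then $0<s_1<\cdots<s_M<T$. We obtain histories $h_1,\ldots,h_M$ and the step path
$\Pi(\Sb):=\omega^{h_M,x_M}$. The purpose of \eqref{e.shift} is that {\em $h_k$ is a
function of $(\tau_j,\Sb_{\tau_j})_{j\le k-1}$}.

\begin{lem}\label{l.pi}
For every $\Sb\in\D$, $\rho(\Sb,\Pi(\Sb))\le3\delta$.
\end{lem}

\begin{proof}
Let $\lambda$ interpolate linearly between $\lambda(\tau_k)=s_k$, $0\le k\le M-1$, and
$\lambda(T)=T$. Both $s_k$ and $\tau_k$ lie in $[\tau_{k-1},\tau_{k-1}+\delta]$, so
$|\lambda(t)-t|\le\delta$. If $t\in[\tau_k,\tau_{k+1})$ and $k\le M-2$, then
$\Pi(\Sb)_{\lambda(t)}=x_k$ and $|\Sb_t-x_k|\le\delta$. If $t\in[\tau_{M-1},T]$, then
$\Pi(\Sb)_{\lambda(t)}$ is $x_{M-1}$ or $\Sb_T$. In this case both $\Sb_t$ and $\Sb_T$ are
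within $\delta$ of $x_{M-1}$, because $\Sb$ is continuous at $T$.
\end{proof}

\subsection{Hedging on step paths}
Let $\cM$ be the set of martingale measures that are supported on finitely many step
paths. The martingale property is linear in the measure, so $\cM$ is convex. Set
$$
p(F):=\sup_{\Q\in\cM}\E_\Q[F].
$$
Since $\E_\Q|\Sb_T|\le d$ for $\Q\in\cM$, this is finite when $F$ satisfies Assumption
\ref{a.G}.

\begin{lem}\label{l.hedge}
Let $F$ satisfy Assumption \ref{a.G}. There is an $\R^d$ valued Borel function $\xi$ on the
set of histories such that, for every history $h$ of length $k$ and every $x_k\in\R_+^d$,
\begin{equation}\label{e.hedge}
F(\omega^{h,x_k})\le p(F)+\sum_{j=1}^k\xi(h_j)\cdot(x_j-x_{j-1}).
\end{equation}
\end{lem}

\begin{proof}
{\em Step 1: the value function.} Let $h$ have length $k$ and let $y\in\R_+^d$. Consider the
probability measures $\Q$ supported on finitely many step paths that follow $h$. Let
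$\cM(h,y)$ consist of those under which $(\Sb_t)_{t\in[s_k,T]}$ is a martingale with mean $y$.
The value $\Sb_{s_k}$ may be random. Set
$$
u(h,y):=\sup_{\Q\in\cM(h,y)}\E_\Q[F].
$$
The point mass at $\omega^{h,y}$ belongs to $\cM(h,y)$. With the growth condition, this gives
$$
F(\omega^{h,y})\le u(h,y)\le C\big(1+y^{(1)}+\cdots+y^{(d)}\big).
$$
If $\Q\in\cM(h,y)$, $\Q'\in\cM(h,y')$ and $\theta\in[0,1]$, then $\theta\Q+(1-\theta)\Q'$
belongs to $\cM(h,\theta y+(1-\theta)y')$. So $u(h,\cdot)$ is a finite concave function on the
open set $\R_+^d$. Let $\xi(h)$ be a supergradient at $x_{k-1}$, that is,
\begin{equation}\label{e.super}
u(h,y)\le u(h,x_{k-1})+\xi(h)\cdot(y-x_{k-1}),\qquad y\in\R_+^d .
\end{equation}

{\em Step 2: telescoping.} Under a measure in $\cM(h_j,x_{j-1})$, the price is the constant
$x_{j-1}$ on $[s_{j-1},s_j)$, and afterwards it is a martingale with mean $x_{j-1}$. It is
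therefore a martingale on $[s_{j-1},T]$. Hence
$$
u(h_1,x_0)\le p(F),\qquad u(h_j,x_{j-1})\le u(h_{j-1},x_{j-1}),\quad j\ge2 .
$$
Start from $F(\omega^{h,x_k})\le u(h_k,x_k)$, and apply \eqref{e.super} and these inequalities
alternately. The result is \eqref{e.hedge}.

{\em Step 3: a Borel choice of $\xi$.} Let $\Q\in\cM(h,y)$, and let $h'$ be another history of
length $k$, with last date $s_k'$. Replace each path $\omega$ in the support of $\Q$ by the path
that follows $h'$ and equals $\omega\circ\lambda$ on $[s_k',T]$, where $\lambda$ is the
increasing affine map of $[s_k',T]$ onto $[s_k,T]$. This defines $\Q'\in\cM(h',y)$. As
$h'\to h$, each of the finitely many new paths converges to the old one in $\rho$, so
$\E_{\Q'}[F]\to\E_\Q[F]$. Thus $u$ is lower semicontinuous in $h$. Being continuous in $y$, it
is jointly Borel, and so is the directional derivative
$$
f_h(v):=\lim_{n\to\infty}n\big[u(h,x_{k-1}+v/n)-u(h,x_{k-1})\big],\qquad v\in\R^d.
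$$
By concavity, $f_h$ is positively homogeneous, superadditive and Lipschitz, and
$u(h,y)-u(h,x_{k-1})\le f_h(y-x_{k-1})$. Since $f_h(z+tv)\ge f_h(z)+tf_h(v)$ for $t>0$, we have
$f_h(v)\le\nabla f_h(z)\cdot v$ at every point $z$ of differentiability. Hence
$$
\xi(h):=\int_{[0,1]^d}\nabla f_h(z)\,dz
$$
satisfies \eqref{e.super}, and it is Borel by Fubini's theorem. (A similar average is used in
\cite{BT}.)
\end{proof}

\subsection{Lifting}

\begin{cor}\label{c.lift}
Let $F$ satisfy Assumption \ref{a.G} and let $\epsilon>0$. There is an admissible simple
strategy $\gamma$ such that
$$
p(F)+\epsilon+\int_0^T\gamma\,d\Sb\ge F(\Sb)\qquad\mbox{on }\D .
$$
\end{cor}

\begin{proof}
By Lemma \ref{l.pi}, we can choose $\delta$ so that $|F-F\circ\Pi|\le\epsilon$. With the times
and histories attached to $\Sb$ in subsection \ref{ss.times}, set
$$
\gamma_t:=\sum_{k=1}^M\xi(h_k)\,\chi_{(\tau_{k-1},\tau_k]}(t).
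$$
The strict inequality in the definition of $\tau_k$ can be tested at rational times. By
induction, $\{\tau_k<t\}\in\cF_t$, and $(\tau_k,\Sb_{\tau_k})$ is $\cF_t$ measurable on this
event. So $h_k$ is $\cF_t$ measurable on $\{\tau_{k-1}<t\}$, and $\gamma$ is simple.

For $t\in(\tau_{k-1},\tau_k]$, apply \eqref{e.hedge} to $h_k$, with $\Sb_t$ in place of $x_k$.
This gives
\begin{equation}\label{e.lower}
p(F)+\int_0^t\gamma\,d\Sb\ \ge\ F(\omega^{h_k,\Sb_t})\ \ge\
-C\big(1+\Sb^{(1)}_t+\cdots+\Sb_t^{(d)}\big).
\end{equation}
The last term is a martingale under every martingale measure, so $\gamma$ is admissible. At
$t=T$, the middle term is $F(\Pi(\Sb))\ge F(\Sb)-\epsilon$.
\end{proof}

\subsection{Proof of \eqref{e.goal} completed}
Fix $\epsilon>0$, and let $\nu_\Q$ denote the law of $\Sb_T$ under $\Q$. Theorem
\ref{t.marginal} of the next section provides a constant $K>0$ such that
\begin{equation}\label{e.penalty}
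\E_\Q[G]\le P(G)+\epsilon+K\,W(\nu_\Q,\mu),\qquad\forall\ \Q\in\cM .
\end{equation}
Let $\cZ$ be the set of $K$-Lipschitz functions $g:\R^d\to\R$ with $g(\one)=0$. It is convex,
and it is compact for locally uniform convergence by the Arzel\`a--Ascoli theorem. The function
$$
\Phi(g,\Q):=\int g\,d\mu+\E_\Q[G-g(\Sb_T)]
$$
is affine in each variable, and continuous in $g$ by dominated convergence. By the min-max
theorem, the Kantorovich--Rubinstein formula and \eqref{e.penalty},
$$
\min_{g\in\cZ}\ \sup_{\Q\in\cM}\Phi(g,\Q)
=\sup_{\Q\in\cM}\big(\E_\Q[G]-K\,W(\nu_\Q,\mu)\big)\le P(G)+\epsilon .
$$
Let $g$ be a minimizer. Then $F:=G-g(\Sb_T)$ satisfies Assumption \ref{a.G}, and
$\int g\,d\mu+p(F)\le P(G)+\epsilon$. By Corollary \ref{c.lift}, the static position
$g+p(F)+\epsilon$ and an admissible strategy super-replicate $G$. Hence
$V(G)\le P(G)+2\epsilon$. \qed

\begin{rem}
As noted in \cite{DS}, the cost is unchanged if static positions must be bounded and continuous
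and gains must be bounded from below. This also follows from our proof. In the hedge just
constructed, hold $c$ more shares of each stock and subtract $c\sum_l(x^{(l)}-1)$ from the static
position. The price and the final value do not change. For large $c$, the gain is bounded from
below by \eqref{e.lower}, and the static position $\tilde g$ is Lipschitz and bounded from above
on $\R_+^d$. Now replace $\tilde g$ by $\tilde g\vee(-n)$ and let $n\to\infty$.
\end{rem}

\section{Dependence of the dual on the marginal}\label{s.marginal}

\begin{thm}\label{t.marginal}
Under the hypotheses of Theorem \ref{t.main}, for every $\epsilon>0$ there is $K>0$ such that
\eqref{e.penalty} holds.
\end{thm}

\begin{proof}
Choose $\eta>0$ so that $\|\omega-\tilde\omega\|\le\eta$ implies
$|G(\omega)-G(\tilde\omega)|\le\epsilon/2$. Choose $R>0$ so that
$2C\int(|x|-R)^+d\mu\le\epsilon/2$.

{\em Step 1: correcting the terminal law.} Let $X$ be a process with law $\Q\in\cM$. Given $X$,
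draw $\Lambda$ from the conditional law $\pi(\cdot\,|X_T)$, where $\pi$ is an optimal coupling
of $\nu_\Q$ and $\mu$. Then $\Lambda$ has law $\mu$, and
$\E|X_T-\Lambda|=W(\nu_\Q,\mu)=:w$.

The finitely many paths of $X$ are all constant on $[t^*,T]$ for some $t^*\in(0,T)$. Set
$$
\cG_t:=\sigma(X_r:r\le t)\ \mbox{ for }t<t^*,\qquad
\cG_t:=\sigma(X,\Lambda)\ \mbox{ for }t\ge t^*,\qquad
Y_t:=\E[\Lambda\,|\,\cG_t].
$$
Before $t^*$, $\cG_t$ is generated by a finite partition. This partition is trivial at $t=0$, is
right continuous in $t$, and changes at finitely many dates. So the paths of $Y$ are $\R_+^d$
valued step paths, with $Y_0=\one$ by \eqref{e.mean} and $Y=\Lambda$ on $[t^*,T]$. The law of $Y$
therefore belongs to $\M_\mu$, and $\E[G(Y)]\le P(G)$.

{\em Step 2: comparing the payoffs.} Since $X$ is constant on $[t^*,T]$, it is also a
$(\cG_t)$ martingale. By Doob's inequality, the event $A:=\{\|X-Y\|>\eta\}$ has probability at most
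$w/\eta$. Moreover,
\begin{align*}
G(X)-G(Y)&\le\epsilon/2+C(2+|X_T|+|\Lambda|)\chi_A\\
&\le\epsilon/2+C|X_T-\Lambda|+2C(1+R)\chi_A+2C(|\Lambda|-R)^+ .
\end{align*}
Taking expectations gives \eqref{e.penalty} with $K:=C+2C(1+R)/\eta$.
\end{proof}

The proof of Theorem \ref{t.main} is now complete.

\section{Extensions}\label{s.extend}

Let $0=T_0<T_1<\cdots<T_N=T$. Let $\mu_1,\ldots,\mu_N$ be probability measures on $\R_+^d$ that
satisfy \eqref{e.mean} and increase in the convex order. Let $\M_{\mu_1,\ldots,\mu_N}$ be the set
of martingale measures under which $\Sb_{T_i}$ has law $\mu_i$ for each $i$. By Strassen's theorem
\cite{St}, there is a discrete time martingale with these marginals, so this set is not empty.

We use the portfolios of \cite[Section 5]{DS}. The static position is $\sum_ig_i(\Sb_{T_i})$ with
$g_i\in\mathbb L^1(\mu_i)$, and its price is $\sum_i\int g_i\,d\mu_i$. The dynamic position is a
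pair $(\gamma,\beta)$. Here $\gamma$ is a strategy, and $\beta_i$, $1\le i<N$, is an $\cF_{T_i-}$
measurable position in the jump at $T_i$. The gain of the pair is
$$
\int_0^t\gamma\,d\Sb+\sum_{1\le i<N,\ T_i\le t}\beta_i\cdot(\Sb_{T_i}-\Sb_{T_i-}).
$$
The pair is admissible if the $\beta_i$ are bounded and $\int\gamma\,d\Sb$ is a super-martingale
under every $\Q\in\M_{\mu_1,\ldots,\mu_N}$. The last sum is then a martingale. In this section,
$V(G)$ is the super-replication cost with these portfolios, and $P(G)$ is the supremum of
$\E_\Q[G]$ over $\M_{\mu_1,\ldots,\mu_N}$. Define
$$
\check\rho(\omega,\tilde\omega):=\rho(\omega,\tilde\omega)
+\Big|\int_0^T(\omega_t-\tilde\omega_t)\,dt\Big|,\qquad
\rho^*(\omega,\tilde\omega):=\check\rho(\omega,\tilde\omega)
+\sum_{i=1}^N|\omega_{T_i}-\tilde\omega_{T_i}| .
$$

\begin{thm}\label{t.multi}
Let $G:\D\to\R$ be uniformly continuous for $\check\rho$, with $|G(\Sb)|\le C(1+\|\Sb\|)$. If
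$\int|x|\log^+|x|\,d\mu_N<\infty$, then $V(G)=P(G)$.
\end{thm}

This contains \cite[Theorem 5.2]{DS}, where $\mu_N$ has a moment of order greater than one. The
hedge again comes from Lemma \ref{l.hedge}. The coupling of Section \ref{s.marginal} corrects only
one marginal, so we replace it, as in \cite{DS}, by a compactness argument.

\subsection{Preparation}
The functional $V$ is monotone and sublinear. Taking expectations shows that $P\le V$ for claims
that are non negative and measurable, or integrable under each $\Q\in\M_{\mu_1,\ldots,\mu_N}$. We
first control large paths by a sum of the barrier hedges of \cite{H,BHR}.

\begin{lem}\label{l.tail}
Let $Z_R:=\|\Sb\|\chi_{\{\|\Sb\|>R\}}$. Then $V(Z_R)\to0$ as $R\to\infty$.
\end{lem}

\begin{proof}
Fix $l\le d$ and $j\ge1$. Sell two shares of stock $l$ at time
$\sigma:=T\wedge\inf\{t:\Sb^{(l)}_t>2^j\}$. The sum
$$
(2\Sb^{(l)}_t-2^j)^++2(\Sb^{(l)}_{\sigma\wedge t}-\Sb^{(l)}_t)
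$$
is always non negative. At $t=T$, it is at least $2^j$ if $\|\Sb^{(l)}\|>2^j$. Add these positions
over all $l$ and all $j\ge n$. Finitely many trades occur on each path, so we obtain a simple
strategy. Its gain is at least $-g_n(\Sb_t)$, where
$$
g_n(x):=\sum_{l\le d}\sum_{j\ge n}(2x^{(l)}-2^j)^+\le\sum_{l\le d}2x^{(l)}\log_2^+(2x^{(l)}).
$$
The function $g_n$ is convex and $\mu_N$ integrable. So the gain dominates the martingale
$-\E_\Q[g_n(\Sb_T)|\cF_t]$, and the strategy is admissible. If $\|\Sb\|>\sqrt d\,2^n$, then
$\|\Sb\|/(2\sqrt d)\le2^j<\|\Sb^{(l)}\|$ for some $l$ and some $j\ge n$. Therefore
$0\le V(Z_R)\le2\sqrt d\int g_n\,d\mu_N$ for $R\ge\sqrt d\,2^n$. The last integral tends to zero by
dominated convergence.
\end{proof}

Next we adapt the map $\Pi$. Let $\D'$ be the set of paths in $\D$ whose left limits at
$T_1,\ldots,T_N$ lie in $\R_+^d$. It contains all step paths. Fix $\delta\in(0,1)$, $\Sb\in\D'$ and
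a period $[a,b]=[T_{i-1},T_i]$. Set $\tau_0:=a$, $y_0:=\Sb_a$ and, as long as $\tau_k<b$,
\begin{gather*}
J_k:=\#\{1\le j\le k:|y_j-y_{j-1}|\ge\delta\},\\
\tau_{k+1}:=b\wedge(\tau_k+\delta2^{-J_k})\wedge\inf\{t>\tau_k:|\Sb_t-y_k|>\delta\}.
\end{gather*}
Here $y_{k+1}:=\Sb_{\tau_{k+1}}$ if $\tau_{k+1}<b$, and $y_{k+1}:=\Sb_{b-}$ otherwise. Since $\Sb$ is
c\`adl\`ag, the total number $J$ of indices with $|y_j-y_{j-1}|\ge\delta$ is finite. A step that does
not reach $b$ either is counted by $J$ or has length at least $\delta2^{-J}$. So $b$ is reached after
$M$ steps, with
\begin{equation}\label{e.M}
M\le1+J+2^JT/\delta .
\end{equation}
Define $r_0:=a$, $r_{M+1}:=b$ and
$$
r_k:=a+(1-\delta)(\tau_{k-1}-a)+\delta(b-a)(1-2^{-k}),\qquad1\le k\le M.
$$
With $\Delta_0:=0$ and $\Delta_k:=\tau_k-\tau_{k-1}$, we have
\begin{equation}\label{e.gaps}
r_{k+1}-r_k=(1-\delta)\Delta_k+\delta(b-a)w_k,\qquad0\le k\le M,
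\end{equation}
where the weights $w_k:=2^{-\min(k+1,M)}$ add up to one.

Let $\Pi(\Sb)$ equal $y_k$ on $[r_k,r_{k+1})$, $0\le k\le M$, in each period, and let
$\Pi(\Sb)_T:=\Sb_T$. List the pairs $(r_k,y_k)$, $0\le k\le M$, of all periods in chronological order
as $(s_0,x_0),\ldots,(s_m,x_m)$. This defines histories $h_1,\ldots,h_m$, and
$\Pi(\Sb)=\omega^{h_m,x_m}$. Finally, let $\cS$ be the space of step paths with values in the closed
orthant $[0,\infty)^d$, with the metric $\rho^*$.

\begin{lem}\label{l.pinew}
{\rm(i)} $\Pi(\Sb)_{T_i}=\Sb_{T_i}$ for all $i$, and $\rho^*(\Sb,\Pi(\Sb))\le c\,\delta\|\Sb\|$, where
$c$ depends only on $T$ and $N$.

{\rm(ii)} For every Borel function $\xi$ of the history, $\sum_{k=1}^m\xi(h_k)\cdot(x_k-x_{k-1})$ is the
final gain on $\D'$ of a pair $(\gamma,\beta)$, where $\gamma$ is simple and each $\beta_i$ is a
difference of two of the $\xi(h_k)$. The gain at any time $t>0$ is a partial sum of this expression,
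with its last $x_k$ replaced by $\Sb_t$.

{\rm(iii)} The measures $\Q\circ\Pi^{-1}$, $\Q\in\cM$, belong to $\cM$ and form a tight family on $\cS$.
\end{lem}

\begin{proof}
(i) The first claim holds by construction. We have $|r_k-\tau_k|\le(1+T)\delta$. Using the time change
of Lemma \ref{l.pi} in each period, we get $\rho(\Sb,\Pi(\Sb))\le(3+T)\delta$. In each period,
\begin{gather*}
\Big|\int_a^b\Sb_t\,dt-\sum_{k=1}^My_{k-1}\Delta_k\Big|\le\delta T,\qquad
\Big|\int_a^b\Pi(\Sb)_t\,dt-\sum_{k=1}^My_k\Delta_k\Big|\le2\delta T\|\Sb\|,\\
\sum_{k=1}^M|y_k-y_{k-1}|\Delta_k\le\delta T+2\|\Sb\|\sum_{j\ge0}\delta2^{-j}.
\end{gather*}
The second bound follows from \eqref{e.gaps}. The third holds because the maximal step length is halved
after each increment of size at least $\delta$. Since $\|\Sb\|\ge1$, (i) follows.

(ii) In the period $[a,b]=[T_{i-1},T_i]$, let $\xi_k$ be the value of $\xi$ at the history whose last date
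is $r_k$. For $1\le k\le M$, this history is determined by the samples taken up to $\tau_{k-1}$. We set
$\gamma:=\xi_k$ on $(\tau_{k-1},\tau_k]$, which is adapted as in Corollary \ref{c.lift}. If $i<N$, then
$\xi_M$ and $\xi_{M+1}$ are $\cF_{b-}$ measurable, and we set $\beta_i:=\xi_{M+1}-\xi_M$. The gain over
$(\tau_{M-1},b]$ is then $\xi_M\cdot(y_M-y_{M-1})+\xi_{M+1}\cdot(\Sb_b-y_M)$, as required.

(iii) A measure $\Q\in\cM$ charges finitely many paths. Under $\Q$, the positions in (ii) and the number of
trades are therefore bounded, and optional sampling gives
\begin{equation}\label{e.zero}
\E_\Q\Big[\sum_{k=1}^m\xi(h_k)\cdot(x_k-x_{k-1})\Big]=0 .
\end{equation}
Fix $t<T$, $A\in\cF_t$ and $v\in\R^d$. Let $\xi(h)=v$ if the last date of $h$ exceeds $t$ and the paths
following $h$ lie in $A$, and let $\xi(h)=0$ otherwise. The sum in \eqref{e.zero} is then
$\chi_A(\Pi(\Sb))\,v\cdot(\Pi(\Sb)_T-\Pi(\Sb)_t)$. Hence $\Q\circ\Pi^{-1}\in\cM$.

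Now take $\xi(h_k)=\nabla\psi(x_{k-1})$, where $\psi(x):=\sum_le^{-x^{(l)}}$. By \eqref{e.zero},
$$
\E_\Q\sum_{k=1}^m\big[\psi(x_k)-\psi(x_{k-1})-\nabla\psi(x_{k-1})\cdot(x_k-x_{k-1})\big]
=\E_\Q[\psi(\Sb_T)]-\psi(\one)\le d .
$$
Each bracket is non negative, and is at least $e^{-R}|x_k-x_{k-1}|^2/2$ when $\|\Sb\|\le R$. The
inequalities of Markov and Doob give, for each period and all $L,R>0$,
\begin{equation}\label{e.tight}
\Q(J>L,\ \|\Sb\|\le R)\le\frac{2de^R}{\delta^2L},\qquad\Q(\|\Sb\|>R)\le\frac dR .
\end{equation}
Suppose that $\|\Sb\|\le R$, and that $J\le L$ in every period. By \eqref{e.M} and \eqref{e.gaps}, $m$ is
bounded and the gaps between $s_0,\ldots,s_m,T$ are bounded away from zero, uniformly in $\Sb$. The values
$x_k$ lie in $[0,R]^d$, and $T_1,\ldots,T_{N-1}$ are among the dates. Any sequence of such paths $\Pi(\Sb)$
has a subsequence along which $m$ and the indices of the $T_i$ are constant, and all dates and values
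converge. This subsequence converges in $\cS$. So these paths form a relatively compact set, and tightness
follows from \eqref{e.tight}.
\end{proof}

\begin{lem}\label{l.usc}
Let $G$ be bounded and uniformly continuous for $\check\rho$. Let $\Q_n\in\cM$, and suppose that for each
$i$ the law of $\Sb_{T_i}$ under $\Q_n$ converges weakly to $\mu_i$. Then $\limsup_n\E_{\Q_n}[G]\le P(G)$.
\end{lem}

\begin{proof}
By Lemma \ref{l.pinew}(i) and the second bound in \eqref{e.tight},
$\sup_{\Q\in\cM}\E_\Q|G-G\circ\Pi|\to0$ as $\delta\to0$. We may therefore fix $\delta$ and replace $\Q_n$ by
$\Q_n\circ\Pi^{-1}$, which has the same marginals at the dates $T_i$. By Lemma \ref{l.pinew}(iii) and
Prokhorov's theorem, a subsequence realizing the upper limit converges weakly on $\cS$ to some $\Q$. The
function $G$ extends continuously to $\cS$, and each $\Sb_{T_i}$ is continuous there. So
$\E_{\Q_n}[G]\to\E_\Q[G]$, and $\Sb_{T_i}$ has law $\mu_i$ under $\Q$.

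It remains to check that $\Q$ is a martingale measure. The laws of $\Sb_T$ under $\Q_n$ live on the positive
orthant and converge together with their means. Hence they are uniformly integrable, and by Jensen's
inequality so are the laws of all $\Sb_t$. Since $\rho\le\rho^*$, the finite dimensional distributions
converge for times outside a countable subset of $(0,T)$; see \cite[Section 13]{B}. The identity
$\Sb_t=\E_\Q[\Sb_T|\cF_t]$ follows for these times, and then for all $t$ by right continuity. As
$\Sb_T\in\R_+^d$ almost surely, the same holds for $\Sb_t$ at all rational $t$, and so at all $t$ because the
paths are step functions. Thus $\Q$ is carried by $\D$, and $\Q\in\M_{\mu_1,\ldots,\mu_N}$.
\end{proof}

\subsection{Proof of Theorem \ref{t.multi}}
By Lemma \ref{l.tail}, $P(Z_R)\le V(Z_R)\to0$. In particular, $G$ is integrable under each
$\Q\in\M_{\mu_1,\ldots,\mu_N}$, and $P(G)\le V(G)$. Truncating $G$ at the levels $\pm2CR$ changes it by at
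most $2CZ_R$. It therefore suffices to prove $V(G)\le P(G)$ for bounded $G$. Fix $\epsilon>0$.

{\em Step 1: the static position.} Apply the min-max theorem on the set of all $(g_1,\ldots,g_N)$ whose
components are $K$-Lipschitz and bounded by $K$. This gives
$$
\min_{g}\Big[\sum_i\int g_i\,d\mu_i+p\Big(G-\sum_ig_i(\Sb_{T_i})\Big)\Big]
=\sup_{\Q\in\cM}\Big[\E_\Q[G]-K\sum_id_{BL}\big(\Q\circ\Sb_{T_i}^{-1},\mu_i\big)\Big].
$$
Here $d_{BL}(\nu,\mu)$ is the supremum of $\int g\,d(\nu-\mu)$ over the $1$-Lipschitz functions bounded by
one. It metrizes weak convergence \cite[Section 11.3]{Du}. For some $K$, the right hand side is at most
$P(G)+\epsilon$. Otherwise, for each $K$ there would be $\Q_K\in\cM$ with $\E_{\Q_K}[G]>P(G)+\epsilon$ and with
marginals within $2\|G\|_\infty/K$ of the $\mu_i$, contrary to Lemma \ref{l.usc}. Fix such a $K$ and a
minimizer $g$, and set $F:=G-\sum_ig_i(\Sb_{T_i})$. Then $F$ is bounded and uniformly continuous for
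$\rho^*$, and
\begin{equation}\label{e.static}
\sum_i\int g_i\,d\mu_i+p(F)\le P(G)+\epsilon .
\end{equation}

{\em Step 2: Lemma \ref{l.hedge} holds for this $F$.} Continuity was used there only to show that
$u(\cdot,y)$ is Borel. Divide the histories of length $k$ into finitely many Borel classes according to the
signs, in $\{-1,0,1\}$, of all the differences $s_j-T_i$. For $h$ and $h'$ in the same class, use the time
change $\lambda:[s_k',T]\to[s_k,T]$ that fixes the maturities in $[s_k',T]$ and interpolates linearly. As
$h'\to h$ within the class, the modified paths converge in $\rho^*$. So $u(\cdot,y)$ is lower semicontinuous
on each class, and hence Borel.

{\em Step 3: the dynamic position.} Apply Lemma \ref{l.pinew}(ii), with $\xi$ from Step 2, to the path
$\Sb':=(1-\delta)\Sb+\delta\one\in\D'$. All coordinates of the values $x_k$ are then at least $\delta$.
Using \eqref{e.super} on the ball of radius $\delta/2$ around $x_{k-1}$, we get
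$|\xi(h_k)|\le4\|F\|_\infty/\delta$. Multiplying the positions by $1-\delta$ gives a bounded pair
$(\gamma,\beta)$ that has the same gain when it trades in $\Sb$. By \eqref{e.hedge}, this gain is at least
$-2\|F\|_\infty$ at all times. The part due to $\beta$ is a martingale, so $\int\gamma\,d\Sb$ is bounded from
below by a martingale, and the pair is admissible. Again by \eqref{e.hedge}, the final gain is at least
$F(\Pi(\Sb'))-p(F)$.

By Lemma \ref{l.pinew}(i), $\rho^*(\Sb,\Pi(\Sb'))\le c'\delta\|\Sb\|$, where $c'$ depends only on $T$ and $N$.
Given $R$, we can thus choose $\delta$ so that
$$
F(\Sb)\le F(\Pi(\Sb'))+\epsilon+2\|F\|_\infty Z_R\qquad\mbox{on }\D .
$$
Together with \eqref{e.static}, this yields $V(G)\le P(G)+2\epsilon+2\|F\|_\infty V(Z_R)$. Let $R\to\infty$
and then $\epsilon\to0$. \qed

\end{document}
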